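# Fair Multiagent Learning with Near-Optimal Swap Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents running the same regret-based procedure in the same environment can earn very different payoffs. We show that this can be prevented at almost no cost in speed. For $m$ actions and $T$ rounds, we give a fully distributed procedure with swap regret $O(\sqrt{mT}\log^{3/2}(mT))$ on every time window, which is optimal up to logarithms. Up to the same error, its payoff on every window equals an explicit 1-Lipschitz function of the payoff vectors in that window. Similar agents therefore earn similar payoffs, whenever they joined and whatever the remaining agents do. If all agents use the procedure, the empirical distribution of play converges to the set of correlated equilibria that treat similar agents alike. We also obtain polynomial rates for agents that observe only their own realised payoffs.

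**Keywords:** Multiagent systems · Correlated equilibrium · Swap regret · Negative regret · Fairness

## 1 Introduction

Regret-based procedures allow agents to learn a correlated equilibrium without knowing each other's payoffs [2–4]. Their worst-case speed is well understood. An agent with $m$ actions that sees its payoff vector after each round can keep its swap regret to $O(\sqrt{mT\log m})$ [4], and this is optimal up to logarithms [5].

Speed says nothing about how payoffs are shared. Nguyen, White and Nguyen [1] seek a procedure that is fast, fair and robust to the number of agents. They propose using negative regrets for this purpose, support the fairness claim by simulation, and leave convergence rates and the effect of irrational agents for future work. Their concern is well founded. In Sect. 4 we show that two regret matchers facing *identical* payoff vectors in $[0,1]^3$ can differ in average payoff by nearly $1/3$. A regret bound limits how badly an agent can do, but not how well.

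The closest earlier work obtains fairness from two-sided bounds on *external* regret. Hedge and related algorithms earn approximately the payoff of the best fixed action, neither less nor more. This was shown by Gofer and Mansour [7] and applied to group fairness by Blum et al. [8] and Guzmán et al. [9]. With three actions, that property is incompatible with vanishing swap regret (Sect. 4). The swap-regret algorithms of [5,6] average restarted copies of Hedge, so two-sided bounds can be applied copy by copy. Their guarantees, however, need a number of rounds exponential in $1/\varepsilon$ for accuracy $\varepsilon$. Other related work concerns monotonicity of choice probabilities [10] and the large run-to-run variation of bandit algorithms [11,12]. We know of no earlier procedure that combines vanishing swap regret with equal payoffs, in arbitrary environments, at any polynomial rate.

This paper achieves both at the optimal rate, up to logarithms. Since negative regret cannot be avoided, we prescribe how much of it an agent should collect. Each agent computes a benchmark from its own observations and steers its payoff towards it from both sides.

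Our contributions are the following.

1. *A procedure with a predictable payoff.* Its swap regret is near-optimal, and its payoff on any window is determined, up to the same error, by the payoff vectors in that window alone (Theorem 1).
2. *Fair learning in games.* The guarantee holds for every pair of agents using the procedure, with arbitrary entry times and arbitrary behaviour by the others. The number of agents enters only logarithmically (Theorem 2). Theorem 3 treats payoff-only feedback, at slower rates that we do not claim are optimal.
3. *An upper bound on what a swap-regret learner earns.* The main technical step (Lemma 4) shows that a slow learner can move quickly only when the benchmark has a larger gain available.

We do not use the convergence claims of [1].

## 2 Background

### 2.1 Game Model

There are $A$ agents, each with action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Agent $a$ has a payoff function $U_a:[m]^A\to[0,1]$. In round $t$ the agents simultaneously choose a profile $s_t$, and the *payoff vector* of agent $a$ is
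$$r^a_t(k)=U_a(k,s_t^{-a}).$$
Except in Sect. 3.4, an agent observes its own payoff vector after each round, as in [2]. Agents that do not follow our procedure may act in any way that depends on the past. They do not see the current or future random draws of those that do.

A *window* is an interval of rounds. The realised payoff and swap regret of agent $a$ on a window $I$ are
$$P_a(I)=\sum_{t\in I}U_a(s_t),\qquad R_a(I)=\max_{\phi:[m]\to[m]}\sum_{t\in I}\big(r^a_t(\phi(s^a_t))-r^a_t(s^a_t)\big).$$

We measure the dissimilarity of two agents by
$$d(a,b)=\max_{s,k}\,\big|U_a(k,s^{-a})-U_b(k,s^{-b})\big|.$$
A game is *anonymous* if $U_a(s)=u(s^a,\nu(s))$, where $\nu(s)$ lists how many agents choose each action. If moving one agent changes each $u(k,\cdot)$ by at most $\lambda$, then $d(a,b)\le\lambda$ for all pairs. In particular, $d(a,b)=O(1/A)$ when payoffs are Lipschitz in the population shares.

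### 2.2 Equilibrium States

A distribution $\psi$ on profiles is a *correlated equilibrium* (CE) if no agent gains in expectation by applying a map $\phi:[m]\to[m]$ to its own action. We call it *fair* if
$$|U_a(\psi)-U_b(\psi)|\le d(a,b)\quad\text{for all }a,b. \tag{1}$$
Every Nash equilibrium is fair, because there $U_a(\psi)=\max_k\mathbf E_\psi U_a(k,s^{-a})$. A general CE need not be (Sect. 4).

### 2.3 Regret-Based Learning

Consider one agent that uses mixed actions $p_t$ against vectors $r_t\in[0,1]^m$. Its instantaneous regret from $j$ to $k$ is
$$x_t(j,k)=p_t(j)\,\big(r_t(k)-r_t(j)\big).$$
Its mixed payoff and swap regret are
$$G(I)=\sum_{t\in I}\langle p_t,r_t\rangle,\qquad R(I)=\max_\phi\sum_{t\in I}\sum_j x_t(j,\phi(j)).$$

A standard way to control $R$ is to turn past regrets into transition rates $\rho(j,k)>0$, $j\ne k$, and to play their unique invariant distribution $p$ [2,4,13]. Invariance means that
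$$\sum_{j\ne k}p(j)\rho(j,k)\big(r(k)-r(j)\big)=0\quad\text{for all }r. \tag{2}$$

A *rooted tree* $\tau$ on $[m]$ gives each non-root vertex $j$ a successor $\tau(j)$, so that every path leads to the root. The Markov chain tree theorem [14] states that
$$p(i)\ \propto\sum_{\tau\text{ rooted at }i}\ \prod_{j\ne i}\rho(j,\tau(j)). \tag{3}$$
This formula was used to study internal-regret dynamics in [15].

## 3 Algorithm

### 3.1 Learning with a Prescribed Payoff

Fix a horizon $T\ge m$ and set
$$L=2\ln(mT),\qquad \kappa\ge2\sqrt L,\qquad \eta=\frac1{40\kappa}\sqrt{\frac mT},\qquad E=\kappa L\sqrt{mT}.$$
The default choice is $\kappa=2\sqrt L$. Note that $L>2.7$ and $\eta<1/2$. The agent numbers the rounds from its own start.

**The benchmark.** For a sequence of actions $\pi=(\pi_t)_{t\in I}$, let $c(\pi)$ be the sum of $\sqrt{|J|}$ over its *runs*, the maximal intervals $J$ on which it is constant. Define
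$$V(I)=\max_\pi\Big\{\sum_{t\in I}r_t(\pi_t)-\kappa\,c(\pi)\Big\},\qquad V(\emptyset)=0. \tag{4}$$
The agent records its surplus $D_t=G([1,t])-V([1,t])$, with $D_0=0$. It sets $\sigma_t=1$ if $D_{t-1}<0$, and $\sigma_t=0$ otherwise.

**The guide.** For each window $J\subseteq[1,T]$ and action $k$, keep a weight $v_t(J,k)$, initially 1. Let $\eta_J=\min\{1/2,\sqrt{L/|J|}\}$. The guide is the distribution
$$q_t(k)\ \propto\ \sum_{J\ni t}\eta_J\,v_t(J,k).$$
After round $t$, multiply each weight with $J\ni t$ by $1+\eta_J\big(r_t(k)-\langle q_t,r_t\rangle\big)$.

**The play.** Keep a weight $w_t(j,k)$ for each pair $j\ne k$, and one further weight $w_t(*)$, all initially 1. In round $t$, play the invariant distribution $p_t$ of the rates
$$\rho_t(j,k)=w_t(j,k)+\sigma_t\,w_t(*)\,q_t(k). \tag{5}$$
Put $x_t(*)=\sigma_t\langle q_t-p_t,r_t\rangle$. For every index $e$, whether a pair or $*$, update
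$$w_{t+1}(e)=\max\big\{1,\ w_t(e)\,(1+\eta\,x_t(e))\big\}. \tag{6}$$

### 3.2 Discussion

(a) An agent that is behind its benchmark is pulled towards the guide, which adapts quickly. An agent that is ahead ignores the guide and learns slowly. Both modes use the same pair weights, so changing mode does not harm the regret bound.

(b) Several components are known. The multiplicative update is Prod [16], and lower bounds on weights go back to [17]. The guide is a time-selection algorithm in the style of [4], with the strongly adaptive guarantee studied in [18,19]. The new elements are the use of (4) as a two-sided target, the switch $\sigma_t$, and the proof that the slow mode cannot outrun the target.

(c) The procedure needs no communication, identities or shared randomness. Each round takes a number of arithmetic operations polynomial in $m$ and $T$, since (4) can be computed by dynamic programming over the start of the last run.

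(d) We equalise payoffs only. Two agents may have very different weights and play very different actions.

### 3.3 Convergence Analysis

**Theorem 1.** *For every sequence $r_1,\dots,r_T\in[0,1]^m$ and every window $I\subseteq[1,T]$,*
$$R(I)\le41E\qquad\text{and}\qquad|G(I)-V(I)|\le36E.$$
*For the default $\kappa$, we have $E=O(\sqrt{mT}\log^{3/2}(mT))$.*

The statement is deterministic, so it also covers adaptively chosen sequences. By [5, Theorem 4.1], every procedure has worst-case swap regret at least $\sqrt{mT}$ up to logarithmic factors, even without a fairness requirement.

The proof has four preparatory steps. Lemma 1 records properties of $V$. Lemmas 2 and 3 bound the regret and show that the agent keeps up with $V$ while $\sigma_t=1$. Lemma 4 shows that it cannot gain much on $V$ while $\sigma_t=0$. We repeatedly use $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$.

**Lemma 1.**

*(i) If $V$ and $V'$ are computed from $r$ and $r'$, then $V(I)-V'(I)\le\sum_{t\in I}\max_k\big(r_t(k)-r'_t(k)\big)$.*

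*(ii) For adjacent windows, $0\le V(I\cup I')-V(I)-V(I')\le\kappa\sqrt{\min\{|I|,|I'|\}}$.*

*(iii) $-1\le D_t-D_{t-1}\le1+\kappa$.*

*Proof.* For (i), use a maximiser for $r$ as a candidate for $r'$. For (ii), concatenating two sequences does not increase their total cost. Cutting a run into lengths $y$ and $y'$ increases the cost by at most $\sqrt{\min\{y,y'\}}$. For (iii), appending one round changes $V$ by an amount in $[-\kappa,1]$ and changes $G$ by an amount in $[0,1]$. ∎

**Lemma 2.** *For every window $I$, $\sum_{t\in I}\langle q_t,r_t\rangle\ge V(I)$.*

*Proof.* By the definition of $q_t$, the sum of the guide's weights never changes. It is at most $mT^2\le e^L$. Taking the logarithm of the final weight of $(J,k)$ gives
$$\sum_{t\in J}\big(r_t(k)-\langle q_t,r_t\rangle\big)\le L/\eta_J+\eta_J|J|.$$
If $|J|\ge4L$, the right side equals $2\sqrt{L|J|}$. Otherwise the left side is at most $|J|\le2\sqrt{L|J|}$. In both cases the left side is at most $\kappa\sqrt{|J|}$. Sum over the runs of a maximiser in (4). ∎

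**Lemma 3.** *All weights $w_t(e)$ lie in $[1,e^L]$. For every window $I$, we have $R(I)\le41E$ and $\sum_{t\in I}x_t(*)\le21E$.*

*Proof.* Equations (2) and (5) give $\sum_ew_t(e)x_t(e)=0$. The multiplication in (6) therefore preserves the total weight, and the maximum adds at most $\eta$ to each weight. There are at most $m^2$ weights, so their sum stays below $m^2(1+\eta T)\le e^L$.

Since $\ln w_{t+1}(e)-\ln w_t(e)\ge\eta x_t(e)-\eta^2x_t(e)^2$, it follows that
$$\sum_{t\in I}x_t(e)\le\frac L\eta+\eta\sum_{t\in I}x_t(e)^2 .$$
We have $L/\eta=40E/m$ and $\eta T\le E$, which proves the claim for $*$. For a map $\phi$, sum over the pairs $(j,\phi(j))$ with $\phi(j)\neq j$, and use $\sum_jx_t(j,\phi(j))^2\le1$. ∎

**Lemma 4.** *If $\sigma_t=0$ throughout a window $I$, then $G(I)\le V(I)+12E$.*

*Proof.* Assume that $G(I)>V(I)$, since otherwise there is nothing to prove. We construct a random action sequence $\pi$ in which $\pi_t$ has law $p_t$. With $K=\mathbf E\,c(\pi)$, definition (4) then gives $G(I)\le V(I)+\kappa K$. So it suffices to show that $K\le12L\sqrt{mT}$. The payoff vectors and weights are fixed throughout this argument.

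*Step 1: rounding.* For a rooted tree $\tau$, let $W_t(\tau)$ be the product of $w_t$ over its edges, and let $Z_t=\sum_\tau W_t(\tau)$. We round by exponential clocks, as in [20]. Draw independent standard exponential variables $\xi_\tau$, once for all rounds. Let $\tau_t$ minimise $\xi_\tau/W_t(\tau)$, and let $\pi_t$ be its root. Then $\Pr(\tau_t=\tau)=W_t(\tau)/Z_t$. Since $\sigma_t=0$, formula (3) shows that $\pi_t$ has law $p_t$.

For an interval $J=[\alpha,\beta-1]\subseteq I$, define the largest rise of a tree weight by
$$u_J=\max_\tau\ \max_{\alpha\le s\le t\le\beta}\ \ln\frac{W_t(\tau)}{W_s(\tau)}\ \ge0.$$
For $t\in J$ and all trees $\tau,\tau'$, we have $W_t(\tau')\le e^{u_J}W_\alpha(\tau')$ and $W_t(\tau)\ge e^{-u_J}W_\beta(\tau)$. Integrating over $\xi_\tau$ gives
$$\Pr(\tau_t=\tau\text{ for all }t\in J)=\Big(\sum_{\tau'}\max_{t\in J}\frac{W_t(\tau')}{W_t(\tau)}\Big)^{-1}\ge e^{-2u_J}\frac{W_\beta(\tau)}{Z_\alpha}.$$
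Summing over $\tau$ and using $1-e^{-y}\le y$, we obtain
$$\Pr(\pi\text{ is not constant on }J)\le2u_J+\ln Z_\alpha-\ln Z_\beta. \tag{7}$$

*Step 2: the cost, scale by scale.* Let $M$ be the power of two with $T/(2m)<M\le T/m$. For each $\ell\in\{1,2,4,\dots,M\}$, cut $I$ from the left into blocks of length $\ell$, the last possibly shorter. Call this partition $\mathcal B_\ell$. It has at most $2T/\ell$ blocks, so by Cauchy–Schwarz,
$$\sum_{J\in\mathcal B_\ell}\sqrt{|J|}\le T\sqrt{2/\ell}. \tag{8}$$

Put $S_\ell=\sum_{J\in\mathcal B_\ell}u_J$. When (7) is summed over $\mathcal B_\ell$, the logarithms telescope. By Lemma 3, any two values of $\ln Z_t$ differ by at most $mL$. Hence the expected number of blocks of $\mathcal B_\ell$ on which $\pi$ is not constant is at most $mL+2S_\ell$.

Start from $\mathcal B_M$ and repeatedly replace each such block by its sub-blocks at the next finer scale. This ends with a partition into intervals on which $\pi$ is constant, whose sum of square-root lengths is at least $c(\pi)$. By (8), that sum is initially at most $2\sqrt{mT}$. Replacing a block of $\mathcal B_\ell$ adds at most $\sqrt{2\ell}$ to it. Therefore
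$$K\le2\sqrt{mT}+\sum_{\ell=2,4,\dots,M}\sqrt{2\ell}\,\big(mL+2S_\ell\big). \tag{9}$$

*Step 3: a rise in the weights is a gain available to the benchmark.* Fix $\ell$. For each $J\in\mathcal B_\ell$, choose a tree $\tau_J$ and times $s\le t$ attaining $u_J$.

Let $j$ be a non-root vertex and let $e=(j,\tau_J(j))$. Let $s'$ be the last time in $[s,t]$ at which $w_{s'}(e)=1$, or let $s'=s$ if there is none. Then $w_{s'}(e)\le w_s(e)$, and the updates of $e$ in the rounds $H_{J,j}=[s',t-1]\subseteq J$ are purely multiplicative. Thus
$$\ln\frac{w_t(e)}{w_s(e)}\le\eta\sum_{i\in H_{J,j}}x_i(e). \tag{10}$$
The interval $H_{J,j}$ may be empty. It does not depend on the clocks.

Define a second sequence $\pi'$ as follows. If $i\in J$, the action $\pi_i=j$ is not the root of $\tau_J$, and $i\in H_{J,j}$, put $\pi'_i=\tau_J(j)$. Otherwise put $\pi'_i=\pi_i$. Since $\pi_i$ has law $p_i$, inequality (10) yields
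$$\mathbf E\sum_{i\in I}r_i(\pi'_i)=G(I)+\sum_{J,j}\ \sum_{i\in H_{J,j}}x_i(j,\tau_J(j))\ \ge\ G(I)+S_\ell/\eta. \tag{11}$$

To bound $c(\pi')$, intersect the runs of $\pi$ with the blocks of $\mathcal B_\ell$. Assign each resulting cell to a run or block that contains it and has the same left endpoint. This assignment is injective, so by (8) the square-root lengths of the cells sum to at most $c(\pi)+T\sqrt{2/\ell}$. On each cell only one interval $H_{J,j}$ is relevant, so the cell splits into at most three intervals on which $\pi'$ is constant. Hence
$$\mathbf E\,c(\pi')\le\sqrt3\,\big(K+T\sqrt{2/\ell}\big).$$

By (4), the left side of (11) is at most $V(I)+\kappa\,\mathbf E\,c(\pi')$. Since $G(I)>V(I)$, we conclude that
$$S_\ell\le\sqrt3\,\eta\kappa\,\big(K+T\sqrt{2/\ell}\big). \tag{12}$$

*Step 4: solving for $K$.* Substitute (12) into (9). The sum has at most $\log_2T$ terms, and $\sum_\ell\sqrt{2\ell}\le5\sqrt{T/m}$. With $\eta\kappa=\frac1{40}\sqrt{m/T}$, this gives
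$$K\le\Big(2+5L+\frac{\sqrt3}{10}\log_2T\Big)\sqrt{mT}+\frac{\sqrt3}{4}K\ \le\ 6L\sqrt{mT}+\frac K2 .$$
As $K$ is finite, $K\le12L\sqrt{mT}$. ∎

*Proof of Theorem 1.* The regret bound is in Lemma 3. For the payoff, we first show that $-22E\le D_t\le13E$ for all $t$.

Suppose $D_t\ge0$. Let $s\ge0$ be least such that $D_s,\dots,D_t$ are all nonnegative. Then $D_s\le1+\kappa$, and $\sigma=0$ on $J=[s+1,t]$. By Lemmas 1(ii) and 4,
$$D_t\le D_s+G(J)-V(J)\le1+\kappa+12E\le13E.$$

Suppose $D_t<0$. Let $s\geq1$ be least such that $D_s,\dots,D_t$ are all negative. Then $D_s\ge-1$, and $\sigma=1$ on $J=[s+1,t]$. Lemmas 2 and 3 give $G(J)\ge V(J)-21E$. By Lemma 1(ii),
$$D_t\ge-1-21E-\kappa\sqrt T\ge-22E.$$

Finally, for $I=[s,t]$, Lemma 1(ii) shows that $G(I)-V(I)$ differs from $D_t-D_{s-1}$ by at most $\kappa\sqrt T\le E$. ∎

For an unbounded horizon, restart the procedure in each epoch $[2^i,2^{i+1}-1]$, with $T=2^i$ and the default $\kappa$. In epochs with $2^i<m$, play uniformly. An agent that joins during an epoch starts afresh with that epoch's parameters. It needs the current round number, but none of the history.

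**Theorem 2.** *There is an absolute constant $C$ with the following property. For $\delta\in(0,1)$, let*
$$B_n=C\Big(\sqrt{mn}\,\ln^{3/2}(mn)+\sqrt{n\ln(A/\delta)}\Big).$$
*In any game, with probability at least $1-\delta$, for all $n$, all windows $I\subseteq[1,n]$ and all agents $a,b$ that follow the procedure throughout $I$,*
$$R_a(I)\le B_n\qquad\text{and}\qquad|P_a(I)-P_b(I)|\le d(a,b)\,|I|+B_n .$$
*If every agent follows the procedure from some round on, the empirical distribution of play converges almost surely to the set of fair correlated equilibria.*

*Proof.* Split $I$ at the epoch boundaries. On each part, both agents use the same $\kappa$, and their benchmarks depend only on their payoff vectors in that part. By Lemma 1(i), the benchmarks differ by at most $d(a,b)$ times the length of the part. Apply Theorem 1 to both agents. The errors sum over the epochs to $O(\sqrt{mn}\ln^{3/2}(mn))$. This also covers the initial epochs, each of which contributes at most $2^i\le\sqrt{m2^i}$.

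For a fixed agent, map $\phi$ and window ending at $t$, the difference between the realised and mixed regret is a sum of bounded martingale differences. The same holds for the payoff. Apply the Azuma–Hoeffding inequality to each of these sums with failure probability $\delta/(4Am^mt^3)$. The failure probabilities total less than $\delta$. The deviations are $O\big(\sqrt{n(m\ln m+\ln(An/\delta))}\big)$, which is absorbed in $B_n$.

Since $B_n/n\to0$ and $\delta$ is arbitrary, almost surely every limit point of the empirical distributions is a CE and satisfies (1). Compactness gives convergence to that set. ∎

### 3.4 Learning from Realised Payoffs

Suppose now that an agent sees only the payoff of the action it played, as in [1,3]. Fix a horizon $n$ and an exploration rate $\gamma$. Each agent keeps an inner copy of the procedure of Sect. 3.1, with $T=\max\{m,\lceil2\gamma n\rceil\}$ and a common $\kappa$. In each round it does the following.

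- With probability $\gamma$ it *explores*. It plays a uniformly random action $k$ and feeds the inner copy the vector $y_t$ with $y_t(k)=r_t(k)$ and all other entries zero.
- Otherwise it draws its action from the inner copy's current distribution $p_t$ and feeds nothing. We then put $y_t=0$.

Feeding stops after $T$ vectors. In this subsection, $\tilde O$ hides factors polynomial in $m$ and $\ln(An/\delta)$.

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$.*

*(i) Take $\gamma=n^{-1/5}$ and $\kappa=\max\{2\sqrt L,n^{1/5}\}$. In any game, for all windows $I\subseteq[1,n]$ and all agents $a,b$ following the procedure throughout $I$,*
$$R_a(I)=\tilde O(n^{4/5}),\qquad|P_a(I)-P_b(I)|\le d(a,b)|I|+\tilde O(n^{4/5}).$$

*(ii) Take $\gamma=n^{-1/3}$ and $\kappa=2\sqrt L$. In any anonymous game, let a fixed set $F$ of at least $n$ agents follow the procedure throughout a fixed window $I\subseteq[1,n]$. Then $R_a(I)=\tilde O(n^{2/3})$ for all $a\in F$, and*
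$$\frac1{|F|^2}\sum_{a,b\in F}|P_a(I)-P_b(I)|=\tilde O(n^{2/3}).$$

Part (ii) needs no continuity assumption on the payoffs.

*Proof.* Let $\Lambda$ be a sufficiently large multiple of $\ln(mAn/\delta)$. We may assume that $\gamma n$ exceeds a large multiple of $m\Lambda$, since the bounds are otherwise trivial. Freedman's inequality [21] implies that a martingale with increments bounded by 2 and total conditional variance at most $v$ has absolute value $O(\sqrt{v\Lambda}+\Lambda)$, except with probability $2e^{-\Lambda}$.

Given the past and the other agents' current actions, $y_t$ has mean $(\gamma/m)r_t$ and is nonzero with probability at most $\gamma$. Let $N_J$ count the agent's explorations in $J$. By a union bound, with probability at least $1-\delta/3$, all the sums
$$N_J,\qquad\sum_{t\in J}y_t(k),\qquad\sum_{t\in J}\langle p_t,y_t\rangle,\qquad\sum_{t\in J}p_t(j)\big(y_t(k)-y_t(j)\big)$$
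are within $O(\sqrt{\gamma|J|\Lambda}+\Lambda)$ of the sums of their conditional means. On this event no agent explores more than $T$ times, and $\big|\sqrt{N_J}-\sqrt{\gamma|J|}\big|=O(\sqrt\Lambda)$. By Azuma–Hoeffding, with probability at least $1-\delta/3$, all realised payoffs and regrets are within $\tilde O(\gamma n+\sqrt n)$ of those of $p_t$ against $r_t$.

The benchmark of the exploration vectors in $I$ can be written as
$$Y_a=\max\sum_J\Big(\sum_{t\in J}y_t(k_J)-\kappa\sqrt{N_J}\Big), \tag{13}$$
where the maximum is over partitions of $I$ into intervals $J$, each with an action $k_J$. Applying Theorem 1 to the inner copy and multiplying by $m/\gamma$ gives
$$R_a(I)+\Big|P_a(I)-\frac m\gamma Y_a\Big|=\tilde O\big(\gamma n+\kappa\sqrt{n/\gamma}\big). \tag{14}$$
This proves both regret bounds. It remains to compare the numbers $Y_a$.

(i) Define $\bar Y_a$ by replacing $y_t$ with $(\gamma/m)r^a_t$ and $N_J$ with $\gamma|J|$ in (13). As in Lemma 1(i), $(m/\gamma)|\bar Y_a-\bar Y_b|\le d(a,b)|I|$.

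For either $Y_a$ or $\bar Y_a$, take an optimal partition with the fewest intervals. Call $N_J$, respectively $\gamma|J|$, the *size* of $J$. Suppose two neighbours have sizes $z\le z'$. Merging them under the action of the larger loses at most $z$ in payoff, and saves
$$\kappa\big(\sqrt z+\sqrt{z'}-\sqrt{z+z'}\big)\ge\kappa\sqrt z/2$$
in cost. By minimality, $z>\kappa^2/4$. The sizes sum to at most $T$, so the partition has at most $h=1+4T/\kappa^2$ intervals.

On any partition with at most $h$ intervals, the two objectives differ by $\tilde O(\sqrt{h\gamma n}+h\kappa)$. Hence
$$\frac m\gamma|Y_a-\bar Y_a|=\tilde O\big(\sqrt{n/\gamma}+n/\kappa+\kappa/\gamma\big)=\tilde O(n^{4/5}).$$
Together with (14), this proves (i).

(ii) Draw each agent's exploration coins and exploration actions in advance. An agent exploring action $k$ receives $u(k,\nu(s_t))$. Thus $Y_a$ is a function of its own draws and the sequence $\boldsymbol\nu$ of count vectors, where we put $u(k,\nu)=0$ if $\nu_k=0$. There are at most $(A+1)^{mn}$ such sequences.

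Fix one of them. The variables $Y_a(\boldsymbol\nu)$, $a\in F$, are then independent and identically distributed, say with mean $\mu(\boldsymbol\nu)$. By (13), changing the draw of one round changes $Y_a(\boldsymbol\nu)$ by at most $\kappa+1$. That draw is "do not explore" with probability $1-\gamma$. So the Doob martingale of $Y_a(\boldsymbol\nu)$ has increments bounded by $\kappa+1$ and conditional variances at most $\gamma(\kappa+1)^2$.

Let $\theta=1/\big((\kappa+1)\sqrt{\gamma n}\big)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbf E\exp\big(\theta\,|Y_a(\boldsymbol\nu)-\mu(\boldsymbol\nu)|\big)\le2e.$$
By independence, Markov's inequality and a union bound, with probability at least $1-\delta/3$, every $\boldsymbol\nu$ satisfies
$$\theta\sum_{a\in F}|Y_a(\boldsymbol\nu)-\mu(\boldsymbol\nu)|\le|F|\ln(2e)+mn\ln(A+1)+\ln(3/\delta).$$
In particular, this holds for the realised sequence. Since $|F|\ge n$, the average of $|Y_a-Y_b|$ over pairs in $F$ is $\tilde O(\sqrt{\gamma n})$. Multiply by $m/\gamma$ and apply (14). ∎

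## 4 Evaluation

We assess the procedure analytically, first by the fairness measure of [1] and then against three alternatives.

Let the agents that follow the procedure have average payoffs with mean $\bar x>0$, lying in an interval of length $\Delta$. Their fairness index is $\bar x^2/(\bar x^2+\text{variance})$, which is at least $1-\Delta^2/(4\bar x^2)$. If they follow it from the first round and $d(a,b)\le\lambda$ for all pairs, Theorem 2 gives $\Delta\le\lambda+B_n/n$ after $n$ rounds.

In the commons game of [1], a non-user earns 1 and each user earns 101 minus the number of users. After rescaling to $[0,1]$, we have $\lambda=1/(A-1)$, which is one original payoff unit. The long-run gap between any two agents following the procedure is therefore at most one unit, whatever the others do. This is also the gap in the Nash equilibrium with 99 users.

**Convergence to a CE is not enough.** Let $A$ be divisible by 4, let $m=2$, and let each agent earn the share of agents choosing its action. Then $d(a,b)\le1/A$. Suppose three quarters of the agents follow a common fair coin, and the rest always play action 1. Agents in the first group are always in the majority and earn $7/8$. Those in the second earn $5/8$, and would earn $3/8+1/A\le5/8$ by deviating. This is a CE with a payoff gap of $1/4$, for arbitrarily large $A$.

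**Standard regret matching is unfair.** Under the rule of [2], an agent moves from $j$ to $k$ with probability equal to the positive part of its average realised regret from $j$ to $k$, divided by a constant $\mu$. Let two such agents both face $(1,1,0)$ for $N$ rounds and then $(\frac12,0,1)$ for $2N$ rounds. A third, non-learning agent can produce this sequence.

An agent starting at action 1 never has positive regret. It never moves and earns $2N$.

An agent starting at action 2 stays there during the first phase. After $v$ second-phase rounds at action 2, it leaves with probability at least $v/(6\mu N)$. If it moves to action 1, the same bound applies to its move from there to action 3, and it cannot return to 2. It never leaves action 3. Its expected payoff is thus $3N-O(\sqrt{\mu N})$.

The average payoffs differ by $\frac13-o(1)$, solely because of the initial action.

**Matching the best fixed action is impossible.** The following example uses the kind of exploitation studied in [22]. Present $(\frac12,1,0)$ for $2N$ rounds, then $(1,0,1)$ for $N$ rounds, and then $(\frac12,0,1)$ for $2N$ rounds. At the ends of the three phases, the best fixed action has earned $2N$, $2N$ and $3N$.

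Suppose an agent matches all three values up to $o(N)$. It must then put all but $o(N)$ of its total probability on action 2 during the first two phases. Let $Q_j$ be its total probability on action $j$ in the third phase. Its final regret from 2 to 1 is $Q_2/2+o(N)$, and its final regret from 1 to 3 is $Q_1/2+o(N)$. If its swap regret is $o(N)$, then $Q_3=2N-o(N)$, so its total payoff is $4N-o(N)$. This is a contradiction.

Thus small swap regret can force external regret that is negative and linear in the horizon. The benchmark of [7–9] has to be replaced by one that collects some of this surplus, as (4) does.

## 5 Conclusion

Agents that observe their own payoff vectors can learn a correlated equilibrium with equal treatment of similar agents, at a cost of only logarithmic factors in worst-case swap regret. The guarantee tolerates late entry and irrational agents, and depends only logarithmically on the size of the population. It comes from fixing the amount of negative regret through a Lipschitz benchmark.

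Two questions remain. With payoff-only feedback, we obtained the rate $n^{-1/5}$ in general and $n^{-1/3}$ in large anonymous populations, and we do not know whether $n^{-1/2}$ is possible. We also make no claim about welfare, and it is open how far equal treatment can be combined with the selection of an efficient equilibrium.

## References

1. Nguyen, D.D., White, L.B., Nguyen, H.X.: Adaptive multiagent reinforcement learning with non-positive regret. In: AI 2016, LNAI 9992, pp. 29–41 (2016)
2. Hart, S., Mas-Colell, A.: A simple adaptive procedure leading to correlated equilibrium. Econometrica **68**(5), 1127–1150 (2000)
3. Hart, S., Mas-Colell, A.: A reinforcement procedure leading to correlated equilibrium. In: Economics Essays, pp. 181–200. Springer (2001)
4. Blum, A., Mansour, Y.: From external to internal regret. J. Mach. Learn. Res. **8**, 1307–1324 (2007)
5. Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N.: From external to swap regret 2.0: an efficient reduction and oblivious adversary for large action spaces. arXiv:2310.19786 (2023)
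6. Peng, B., Rubinstein, A.: Fast swap regret minimization and applications to approximate correlated equilibria. arXiv:2310.19647 (2023)
7. Gofer, E., Mansour, Y.: Lower bounds on individual sequence regret. Mach. Learn. **103** (2016)
8. Blum, A., Gunasekar, S., Lykouris, T., Srebro, N.: On preserving non-discrimination when combining expert advice. In: NeurIPS (2018)
9. Guzmán, C., Mehta, N.A., Mortazavi, A.: Best-case lower bounds in online learning. arXiv:2106.12688 (2021)
10. Collina, N., Gupta, V., Roth, A.: Repeated contracting with multiple non-myopic agents: policy regret and limited liability. arXiv:2402.17108 (2024)
11. Pogodin, R., Lattimore, T.: On first-order bounds, variance and gap-dependent bounds for adversarial bandits. arXiv:1903.07890 (2019)
12. Chen, Y., Lu, J.: Bandit allocational instability. arXiv:2602.07472 (2026)
13. Stoltz, G., Lugosi, G.: Internal regret in on-line portfolio selection. Mach. Learn. **59**, 125–159 (2005)
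14. Anantharam, V., Tsoucas, P.: A proof of the Markov chain tree theorem. Stat. Probab. Lett. **8**, 189–192 (1989)
15. Anagnostides, I., Daskalakis, C., Farina, G., Fishelson, M., Golowich, N., Sandholm, T.: Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. arXiv:2111.06008 (2021)
16. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Mach. Learn. **66**, 321–352 (2007)
17. Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Inf. Comput. **108**, 212–261 (1994)
18. Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. In: ICML (2015)
19. Jun, K.-S., Orabona, F., Wright, S., Willett, R.: Improved strongly adaptive online learning using coin betting. In: AISTATS (2017)
20. Buchbinder, N., Naor, J., Schwartz, R.: Simplex partitioning via exponential clocks and the multiway cut problem. In: STOC (2013)
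21. Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
22. Deng, Y., Schneider, J., Sivan, B.: Strategizing against no-regret learners. In: NeurIPS (2019)
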